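# Probing Before Sampling: Optimal Derivative-Free Variance Reduction for Shared Memory Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods minimize an average of $l$ non-convex functions on $\mathbb R^N$ from function values alone. Gu, Huo, Deng and Huang (2018) proved an $O(1/T)$ rate for a lock-free method of this kind, AsySZO+. Later methods need $O(N\sqrt l\,L_2\Delta/\varepsilon^2)$ evaluations after initialization, where $L_2$ is the mean-square smoothness constant and $\Delta$ is the initial gap. We show that the dimension need not multiply $L_2$. Our algorithm, AsySZO-P, needs
$$O\Big(Nl+\big(N\sqrt l\,L_1+\sqrt l\,L_2+PL\big)\Delta/\varepsilon^2\Big)$$
evaluations. Here $L_1$ is the first-moment smoothness constant, $L$ is the smoothness constant of the average, and $P$ is the number of evaluations that may be in progress at once. The gain reaches a factor of order $\min\{N,\sqrt l\}$. We prove a lower bound that matches the precise form of our result up to universal constants, once $N$ is at least logarithmic in the other parameters.

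## 1. Introduction

Many learning objectives are sums of black boxes, which return values but no derivatives. A gradient then costs a number of evaluations proportional to the dimension. It is natural to share this work among threads that communicate through memory without locks.

Lian et al. (2016) analyzed such a method, AsySZO, and obtained the rate $O(1/\sqrt T)$. Gu et al. (2018) added variance reduction and reached $O(1/T)$. For a single thread, Fang et al. (2018) and Ji et al. (2019) lowered the dependence on $l$ to $\sqrt l$. Recursive first-order methods need only mean-square smoothness (Fang et al., 2018; Li et al., 2021), also under delayed feedback (Jiang et al., 2026). Finite differences transfer their bounds at the price of a factor $N$. Table 1 compares these results.

*Table 1. Coefficient of $\Delta/\varepsilon^2$ in the number of evaluations, omitting an additive $O(Nl)$. FD means finite differences, and $\tau$ is the delay. The bound for AsySZO+ is recalled in Theorem 1.*

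| Algorithm | Reference | Asynchronous | Coefficient |
|---|---|---|---|
| SPIDER-SZO, ZO-SPIDER-Coord | Fang et al. (2018); Ji et al. (2019) | No | $N\sqrt l\,L_\infty$ |
| PAGE with FD | Li et al. (2021) | No | $N\sqrt l\,L_2$ |
| Delayed recursive method with FD | Jiang et al. (2026) | Between refreshes | $N(\sqrt l+\min\{\tau,l\})L_2$ |
| AsySZO-P | Theorem 2 | Yes | $N\sqrt l\,L_1+\sqrt l\,L_2+PL$ |

The earlier bounds pay for $N$ evaluations on every sampled component. However, twelve evaluations suffice to estimate *how much* the gradient of a component has changed. AsySZO-P probes many components in this way and spends complete gradient estimates mainly on those that changed. Its cost is the first-order complexity $\sqrt l\,L_2$, plus a dimension term that involves only $L_1$, plus a delay term. We prove that all three terms are necessary.

Several ingredients are borrowed.

- Recursive and nested estimators are due to Nguyen et al. (2017), Fang et al. (2018) and Zhou et al. (2018).
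- Sampling by gradient norm appears in Zhao and Zhang (2015), and resampling a batch by cheap scores in Katharopoulos and Fleuret (2018).
- Completing a list of jobs asynchronously is the Write-All problem (Kanellakis and Shvartsman, 1992; Buss et al., 1996).
- Our hard function hides a descending trench in an opposing slope, as in Vavasis (1993) and Bubeck and Mikulincer (2020). Spreading a hidden direction weakly over all components follows Peng et al. (2026).

Related lower bounds are known for gradient access to finite sums (Fang et al., 2018; Peng et al., 2026), for exact values (Xia and Yuan, 2026), and for parallel queries (Zhou et al., 2025). For a single function, the exponent in $\varepsilon^{-2}$ is optimal already in fixed dimension (arXiv:2612.39689, arXiv:2612.42959), and we claim no priority for low-dimensional hardness itself. We give a separate construction because we must control $L_1$ and $L_2$ independently.

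**Notations.**

- $L$ is a Lipschitz constant of $\nabla f$. For $1\le q\le\infty$, $L_q$ is a constant such that, for all $x,y$,
$$\Big(\frac1l\sum_{i=1}^l\|\nabla f_i(x)-\nabla f_i(y)\|^q\Big)^{1/q}\le L_q\|x-y\|.\tag{1}$$
For $q=\infty$ the left side is the maximum over $i$.
- $\Delta\ge f(x_0)-\inf f$, and $H=L\Delta/\varepsilon^2$.
- $\kappa_r=L_r/L$ and $B_r=\min\{l,\sqrt l\,\kappa_r\}$ for $r=1,2$.
- $C$ and the constants in $O$, $\Omega$ and $\Theta$ are universal.

**Organization.** Section 2 presents the algorithm and Section 3 its convergence rate. Section 4 states the lower bound, and Section 5 concludes. The proofs are in the Appendix.

## 2. Asynchronous Zeroth-Order Algorithm with Probing

We fix the problem and the cost model, recall AsySZO+, identify where existing methods lose, and then describe the remedy.

### 2.1. Problem Statement

We seek a point with $\|\nabla f(x)\|\le\varepsilon$, where
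$$f(x)=\frac1l\sum_{i=1}^l f_i(x),\qquad x\in\mathbb R^N.$$
In one *iteration*, a thread reads the shared memory, chooses at most $w$ pairs $(i,x)$, obtains the values $f_i(x)$, and writes. No lock is held.

We count all $T$ iterations, including those spent on full gradients, and charge $w$ evaluations to each. Arithmetic and memory traffic are not counted.

For positive parameters $\mu=(\mu_1,\dots,\mu_N)$, define
$$G(x;f_i)=\sum_{j=1}^N\frac{f_i(x+\mu_je_j)-f_i(x-\mu_je_j)}{2\mu_j}\,e_j.$$

### 2.2. Brief Review of AsySZO+

An inner iteration of AsySZO+ samples $b$ components and $Y$ coordinates uniformly. It evaluates these coordinates of $G$ at the point just read and at a snapshot, so $w=4bY$.

**Theorem 1 (Gu et al., 2018, Theorem 2).** *Suppose that each $f_i$ is $L_\infty$-smooth, that $\|G(x;f_i)\|$ is at most a fixed multiple of $\|\nabla f_i(x)\|$, and that the delay is below a threshold depending on the steplength. Then $T$ inner iterations of AsySZO+ give*
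$$\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|^2\le\frac{\widetilde L\,l^\alpha\Delta}{\sigma bT}+\frac{u_0}{4\sigma}L_\infty^2\|\mu\|^2.$$
*Here $\widetilde L$ is a Lipschitz constant of every $G(\cdot;f_i)$, the numbers $\alpha,u_0\in(0,1)$ set the steplength, and $\sigma\le u_0/2$ decreases with the delay.*

Our proofs do not use this theorem.

### 2.3. Slow Convergence of Fixed Sampling

Variance-reduced methods estimate the mean of the vectors $\delta_i=\nabla f_i(y)-\nabla f_i(x)$. One uniform sample has second moment $\frac1l\sum_i\|\delta_i\|^2$, which is governed by $L_2$. Sampling in proportion to $\|\delta_i\|$ would give $(\frac1l\sum_i\|\delta_i\|)^2$, which is governed by $L_1$.

These quantities differ when few components are curved at any one point. Let $\psi$ be the smoothed hinge
$$\psi(s)=0\ \ (s\le0),\qquad \psi(s)=s^2/2\ \ (0\le s\le1),\qquad \psi(s)=s-\tfrac12\ \ (s\ge1),$$
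and take $f_i(x)=lL\,\psi(\langle e_1,x\rangle-i)$. The best constants are $L_1=L$, $L_2=\sqrt l\,L$ and $L_\infty=lL$. No fixed sampling distribution helps, since some component always has probability at most $1/l$. The distribution has to be measured again as the iterate moves.

### 2.4. New AsySZO-P Algorithm

Put $\beta=L_\infty\|\mu\|$ and $\nu=\|\mu\|/\sqrt{3N}$. Algorithm 1 estimates the mean of $G(y;f_i)-G(x;f_i)$ over a multiset $\mathcal B$ of components.

**Algorithm 1.** $\mathrm{Est}(x,y,\mathcal B,b)$

1. **Probe.** Draw independent uniform unit vectors $u_1,u_2,u_3$. For $i\in\mathcal B$ and $r=1,2,3$, compute
$$\pi_{ir}=\frac{f_i(y+\nu u_r)-f_i(y-\nu u_r)-f_i(x+\nu u_r)+f_i(x-\nu u_r)}{2\nu}.$$
Set $a_i=(N\sum_r\pi_{ir}^2)^{1/2}+2\beta$, and let $\bar a$ be the mean of the $a_i$.
2. **Sample.** Draw $i_1,\dots,i_b$ independently from $\mathcal B$ with probabilities proportional to $a_i$. Return
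$$\frac{\bar a}{b}\sum_{s=1}^b\frac{G(y;f_{i_s})-G(x;f_{i_s})}{a_{i_s}}.$$

A *batch* is a list of evaluations that can be made simultaneously. Algorithm 1 uses two batches, of sizes $12|\mathcal B|$ and $4Nb$.

For $r=1,2$, let $m_r$ be the least member of $\{1,2,4,\dots\}$ with $m_r\ge\sqrt l/\kappa_r$. Then $m_2$ divides $m_1$. Set
$$b_1=\lceil20m_1m_2\kappa_1^2\rceil,\qquad b_2=\lceil20m_2\kappa_1^2\rceil,\qquad n=\lceil20m_2\kappa_2^2\rceil.$$

**Algorithm 2.** AsySZO-P

For $k=0,\dots,K-1$:

1. If $m_1$ divides $k$, set $v_k=G(x_k;f)$.
2. Otherwise, if $m_2$ divides $k$, set $v_k=v_{k-m_2}+\mathrm{Est}(x_{k-m_2},x_k,\{1,\dots,l\},b_1)$.
3. Otherwise, draw a multiset $\mathcal B_k$ of $n$ independent uniform indices and set $v_k=v_{k-1}+\mathrm{Est}(x_{k-1},x_k,\mathcal B_k,b_2)$.
4. Set $x_{k+1}=x_k-v_k/(2L)$.

Return a uniformly chosen point among $x_0,\dots,x_{K-1}$.

Line 2 acts as a cheap refresh. It discards the error caused by overlooked components without computing all $l$ gradients.

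## 3. Faster Convergence Rate

We state the assumptions, resolve two difficulties, and then give the rate.

### 3.1. Lipschitz Smooth Assumption

**Assumption 1.** *Each $f_i$ is differentiable, $\nabla f$ is $L$-Lipschitz, and (1) holds for $q=1,2,\infty$ with known constants $L\le L_1\le L_2\le L_\infty$.*

Only $L_1$ has to be assumed finite, because $L=L_1$, $L_2=\sqrt l\,L_1$ and $L_\infty=\sqrt l\,L_2$ are always valid choices. We do not need the comparison between $\|G\|$ and $\|\nabla f_i\|$ assumed in Theorem 1.

### 3.2. Difficulties for Convergence Rate Analysis

#### 3.2.1. Deviation of the Probes

A probe may be nearly orthogonal to $\delta_i$, and Algorithm 1 then divides by a score that is too small. With three directions the inverse score has a finite second moment. This limits the loss to a constant, with no union bound over components.

**Lemma 1.** *Fix $x,y,\mathcal B$, and let $Z=\mathrm{Est}(x,y,\mathcal B,b)$. Then $\mathbb EZ=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}(G(y;f_i)-G(x;f_i))$, and*
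$$\mathbb E\|Z-\mathbb EZ\|^2\le\frac3b\Big(\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\|\delta_i\|+\beta\Big)^2.$$

#### 3.2.2. Inconsistent Reading and Overwriting

The random choices of Algorithm 2 are drawn in advance and shared. Each batch is cut into *jobs* of at most $w$ evaluations. A job has its own memory cells and a flag that is set after they are written. Threads read only flagged cells, from which they reconstruct the current batch.

Two executions of a job write identical values, so overwriting is harmless. The iterates therefore do not depend on the schedule, even if the scheduler knows the functions and the samples. We allow either of two modes.

- **Bounded delay.** Iterations are numbered by an atomic counter as they start. Iteration $t$ begins reading after all iterations $t'<t-\tau$ have finished writing, where $\tau$ is known. Put $P=w(\tau+1)$.
- **Unbounded delay.** There are $p$ threads and no counter. The scheduler may stall any threads indefinitely, provided that some thread keeps running. It sees a thread's private coins once they are tossed. Put $P=wp\log_2(2p)$.

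**Lemma 2.** *A batch of $Q$ evaluations can be completed in $O((Q+P)/w)$ iterations. This holds surely in the first mode and in expectation in the second.*

The lemma is a standard Write-All argument, which we include for completeness.

### 3.3. Convergence Rate Analysis

**Theorem 2.** *Under Assumption 1, for every $K\ge1$ and every $\mu$, AsySZO-P satisfies*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2\le\frac{4L\Delta}K+\frac52L_\infty^2\|\mu\|^2.\tag{2}$$
*Its number of iterations satisfies*
$$wT=O\big(Nl+K(NB_1+B_2+P)\big),\tag{3}$$
*surely under bounded delay and in expectation under unbounded delay.*

**Corollary 1.** *Let $H\ge1$ and $L_\infty^2\|\mu\|^2\le\varepsilon^2/10$. With $K=\lceil16H\rceil$, the output satisfies $\mathbb E\|\nabla f(x)\|^2\le\varepsilon^2/2$, and*
$$wT=O\big(Nl+(NB_1+B_2+P)H\big).\tag{4}$$

**Remark 1.** Take $w=4bY$ and any delay bound $\tau$. After $O(Nl/w)$ initial iterations, Theorem 2 gives the rate
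$$O\Big(\frac{(N\sqrt l\,L_1+\sqrt l\,L_2)\Delta}{bYT}+\frac{(\tau+1)L\Delta}T+L_\infty^2\|\mu\|^2\Big).$$
The last term has the same order as in Theorem 1. The worst component no longer enters the other terms, and $\tau$ is unrestricted.

**Remark 2.** Consider the constants of Section 2.3, with $N=\sqrt l$, $P\le l$ and $H\ge N$. The best earlier bound in Table 1 is $O(l^{3/2}H)$, whereas (4) is $O(lH)$. When $L_1$ and $L_2$ are comparable, our sequential count equals the known one, and Theorem 3 shows that no gain is then possible.

**Corollary 2.**

*(i) Suppose that only $L_q$ is known, for some $1\le q\le2$. Then the cost is*
$$O\big(Nl+(N\sqrt l+l^{1/q}+P)L_q\Delta/\varepsilon^2\big).$$

*(ii) Suppose that every $f_i+\frac\zeta2\|\cdot\|^2$ is convex, with $\zeta\ge0$. Then, however large $L_2$ and $L_\infty$ are, the cost is*
$$O\big(Nl+[N^{3/2}\sqrt l\,(L+\zeta)+(l+P)L]\Delta/\varepsilon^2\big).$$

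In (i), the bound $N\sqrt l\,L_2$ gives only the product $Nl^{1/q}L_q$. In particular, for $N\ge\sqrt l$, a first moment now yields the rate that previously required a second moment.

## 4. Optimality of the Convergence Rate

**Theorem 3.** *Let $L\le L_1\le L_2$ and $P=w(\tau+1)$. Suppose that $H\ge C$ and $N\ge C\log(lPH)$. Consider a randomized algorithm on $\tau+1$ threads that uses at most $T$ iterations. Suppose it returns a point with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $1/2$, for every instance with constants $L,L_1,L_2,\Delta$ and every schedule with delay at most $\tau$. Then*
$$wT=\Omega\big(Nl+(NB_1+B_2+P)H\big).\tag{5}$$
*If the algorithm accesses components only through complete estimates $G(x;f_i)$, then also $wT=\Omega(NB_2H)$.*

**Remark 3.** By Markov's inequality, (4) and (5) match up to universal constants. The last statement shows that a better analysis of methods such as ZO-SPIDER-Coord cannot give (4), whatever sampling rule they use.

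## 5. Conclusion

Estimating the size of a gradient difference is much cheaper than estimating its direction. AsySZO-P uses this fact to detach the dimension from the mean-square smoothness constant, and under bounded delay its complexity is minimax optimal in the range of Theorem 3.

The lower bound does not cover dimensions below the logarithmic threshold, and the unbounded-delay mode loses a factor $\log(2p)$ in the delay term. The algorithm stores more than AsySZO+, and we report no experiments.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 1

Write $g_i=G(y;f_i)-G(x;f_i)$, and let $\operatorname{avg}$ denote the mean over $\mathcal B$. A central difference of radius $s$ along a unit vector has error at most $L_\infty s/2$. Hence
$$\|G(x;f_i)-\nabla f_i(x)\|\le\beta/2,\qquad\|g_i\|\le\|\delta_i\|+\beta,\qquad|\pi_{ir}-\langle u_r,\delta_i\rangle|\le L_\infty\nu.\tag{6}$$
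Let $X_i=(N\sum_r\langle u_r,\delta_i\rangle^2)^{1/2}$. Since $\sqrt{3N}L_\infty\nu=\beta$, we have $X_i+\beta\le a_i\le X_i+3\beta$. Also $\mathbb EX_i^2=3\|\delta_i\|^2$.

Suppose $\delta_i\ne0$. Take independent $\chi^2_N$ variables $R_r^2$, so that the vectors $R_ru_r$ are standard Gaussian. Jensen's inequality over the $R_r^2$ gives
$$\mathbb EX_i^{-2}\le\mathbb E\Big(\sum_rR_r^2\langle u_r,\delta_i\rangle^2\Big)^{-1}=\|\delta_i\|^{-2}\,\mathbb E\frac1{\chi_3^2}=\|\delta_i\|^{-2}.\tag{7}$$

Given the probes, one draw $\bar a g_i/a_i$ has mean $\operatorname{avg}g_i$ and second moment $\bar a\operatorname{avg}(\|g_i\|^2/a_i)$. Moreover,
$$\frac{\|g_i\|^2}{a_i}\le\frac{(\|\delta_i\|+\beta)^2}{X_i+\beta}\le\frac{\|\delta_i\|^2}{X_i}+\beta,$$
where the last fraction is read as zero if $\delta_i=0$.

Put $A=\operatorname{avg}\|\delta_i\|+\beta$. By (7) and Minkowski's inequality, $\operatorname{avg}(\|g_i\|^2/a_i)$ has root mean square at most $A$. Similarly, $\bar a$ has root mean square at most $3A$. By Cauchy–Schwarz, the expectation of their product is at most $3A^2$. Averaging $b$ conditionally independent draws finishes the proof. ∎

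### A.2. Proof of Lemma 2

*Bounded delay.* Assign the jobs to $\lceil Q/w\rceil$ consecutive iterations, and leave the next $\tau$ iterations unused. These are charged in full. Every later iteration sees the whole batch and can determine its own assignment.

*Unbounded delay.* Each iteration finds the first batch that appears incomplete and executes a uniformly random job among those that appear unfinished.

Consider a stage that begins with a set $U$ of $u$ unfinished jobs and ends when at most $u/2$ remain. Fix $V\subseteq U$ with $|V|>u/2$. While no job of $V$ is finished, an iteration started in this stage sees an unfinished set between $V$ and $U$. It therefore chooses in $V$ with conditional probability at least $1/2$.

Suppose the stage survives $R=16(u+p)$ such choices, and let $V$ be the set still unfinished. At most $p$ of the choices were in $V$, since each of them is still being executed by a distinct thread. By Azuma's inequality and a union bound over $V$, this has probability at most $2^ue^{-R/8}\le1/2$.

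The same bound applies to each further group of $R$ choices. At most $p$ started iterations have not yet chosen. So $O(u+p)$ iterations start during the stage in expectation. Summing over the halvings of $u$ gives $O(\lceil Q/w\rceil+p\log(2p))$. ∎

### A.3. Proof of Theorem 2

Put $\epsilon_k=v_k-G(x_k;f)$ and $z_k=L\|x_{k+1}-x_k\|+\beta$. In line 1, $\epsilon_k=0$. In lines 2 and 3, respectively,
$$\epsilon_k=\epsilon_{k-m_2}+\xi_k,\qquad\epsilon_k=\epsilon_{k-1}+\xi_k.$$
By Lemma 1, $\xi_k$ has mean zero given the past. Let $\mathbb E_k$ denote this conditional expectation.

In line 2, Lemma 1 and Cauchy–Schwarz give
$$\mathbb E_k\|\xi_k\|^2\le\frac{3\kappa_1^2}{b_1}\Big(\sum_{s=k-m_2}^{k-1}z_s\Big)^2\le\frac3{20m_1}\sum_{s=k-m_2}^{k-1}z_s^2.\tag{8}$$

In line 3, for a uniform index $i$, the variable $\|\delta_i\|+\beta$ has mean at most $\kappa_1z_{k-1}$ and root mean square at most $\kappa_2z_{k-1}$. We add the variance given $\mathcal B_k$ to the variance caused by drawing $\mathcal B_k$:
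$$\mathbb E_k\|\xi_k\|^2\le\Big[\frac3{b_2}\Big(\kappa_1^2+\frac{\kappa_2^2}n\Big)+\frac{\kappa_2^2}n\Big]z_{k-1}^2\le\frac7{20m_2}z_{k-1}^2.\tag{9}$$

The increments $\xi_k$ are orthogonal in expectation. An increment from line 2 enters at most $m_1$ errors, and one from line 3 enters at most $m_2$. The summation ranges in (8) are disjoint. Since $z_k^2\le\|v_k\|^2/2+2\beta^2$,
$$\sum_{k<K}\mathbb E\|\epsilon_k\|^2\le\frac12\sum_{k<K}\mathbb Ez_k^2\le\frac14\sum_{k<K}\mathbb E\|v_k\|^2+K\beta^2.$$
Together with (6), this yields
$$\sum_{k<K}\mathbb E\|v_k-\nabla f(x_k)\|^2\le\frac12\sum_{k<K}\mathbb E\|v_k\|^2+\frac52K\beta^2.\tag{10}$$
Smoothness of $f$ gives
$$4L\big(f(x_{k+1})-f(x_k)\big)\le-\|\nabla f(x_k)\|^2-\tfrac12\|v_k\|^2+\|v_k-\nabla f(x_k)\|^2.$$
Summing and applying (10) proves (2).

It remains to count evaluations. Note that $l/m_r\le B_r$. If $m_r\ge2$, then also $m_r\le2\sqrt l/\kappa_r$ and $B_r=\sqrt l\,\kappa_r$.

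- Line 1 costs at most $2Nl(1+K/m_1)\le2Nl+2KNB_1$.
- Line 2 occurs only if $m_1\ge2$. It costs at most $(K/m_2)(12l+4Nb_1)=O(K(B_2+NB_1))$.
- Line 3 occurs only if $m_2\ge2$. It costs at most $K(12n+4Nb_2)=O(K(B_2+NB_1))$.

There are at most $2K$ batches, so Lemma 2 gives (3). Corollary 1 follows by substitution. ∎

### A.4. Proof of Corollary 2

For (i), take $L=L_1=L_q$ and $L_2=l^{1/q-1/2}L_q$.

For (ii), we bound $L_1$. After mollifying, we may assume that the components are twice differentiable. The matrices $A_i=\nabla^2f_i(x)+\zeta I$ are positive semidefinite, and their mean satisfies $\bar A\preceq(L+\zeta)I$. For a unit vector $u$,
$$\frac1l\sum_i\|A_iu\|\le\frac1l\sum_i\sqrt{\operatorname{tr}A_i\cdot u^\top A_iu}\le\sqrt{\operatorname{tr}\bar A\cdot u^\top\bar Au}\le\sqrt N(L+\zeta).$$
Integrating along segments and removing the mollification shows that $L_1=\sqrt N(L+\zeta)+\zeta$ is valid. Now use $B_2\le l$ in (4). ∎

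## Appendix B. Proof of Theorem 3

The symbols introduced here are local to this appendix. Write $x=(t,y)\in\mathbb R\times\mathbb R^d$ with $d=N-1$, call $t$ the *time*, and take $x_0=0$. Put $\Lambda=1000$ and $r_k=\Lambda^k$.

### B.1. The Hard Instances

Let $S(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. A *well* with center $c$, radius $\rho$ and depth $D$ is the function $-D\chi$, where
$$\chi(y)=1-S(\|y-c\|/\rho-1).$$
Its *floor* is the closed ball $B(c,\rho)$, its *support* is $B(c,2\rho)$, and its *wall* lies between them. Since $S'\ge\min\{S,1-S\}$,
$$\min\{\chi,1-\chi\}\le\rho\|\nabla_y\chi\|.\tag{11}$$

The wells change with time. One well is *active*, and the others are *parked*. The total depth grows at rate 2, and the active well carries whatever depth is not assigned to the others. Changing a quantity from $z$ to $z'$ in time $h$ means following $(1-S(s/h))z+S(s/h)z'$, where $s$ is the elapsed time.

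A *visit of level $k$* begins with the active well at radius $r_k$ and some center $c$. For $k\ge2$ it proceeds as follows.

1. Split off a parked copy of the active well, leaving depth $r_k^2$ to the active well. This does not change their sum.
2. Repeat $\Lambda^2$ times: draw $c'$ uniformly from $B(c,r_k/2)$, move the active well to center $c'$ and radius $r_{k-1}$ in time $r_k$, and perform a visit of level $k-1$.
3. Make one more such move, to a fresh $c'$.
4. Reduce the depth of the parked copy to zero in time $r_k$, and remove it.

A visit of level 1 is called a *gate*. Gate $j$ has a key $\theta_j\in\mathbb R^d$. Let $\chi_j$ be the profile of the well with center $c$ and radius $\Lambda$. The gate adds the term
$$a_j(t)\chi_j(y)Q_j(y),\qquad Q_j(y)=\tfrac12\|y-c\|^2-\langle\theta_j,y-c\rangle,\tag{12}$$
where $a_j$ vanishes outside the gate. It has four phases.

- (a) Raise $a_j$ from 0 to 1 in time $10\Lambda^2$.
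- (b) Over one unit of time $s\in[0,1]$, create a well with center $c+\theta_j$, radius 1 and depth $s^2$. Then park the old well and make the new one active.
- (c) Lower $a_j$ to 0 in time $10\Lambda^2$.
- (d) Reduce the depth of the old well to zero in unit time, and remove it.

Perform one visit of level $J\ge2$, starting at time 0 with center 0 and depth $r_J^2$. It contains $M=\Lambda^{2(J-1)}$ gates. The durations of visits satisfy $h_k=\Lambda^2(h_{k-1}+r_k)+2r_k$, so $h_k=O(r_k^2)$. The visit thus ends at a time $t_*=O(M)$.

Outside $[0,t_*]$, the active well keeps its center and radius. At all times, the total depth is
$$D_{\rm tot}(t)=r_J^2+2t+2\psi(-t)-2\psi(t-t_*).$$
All depths and radii are deterministic functions of time. Define
$$F(t,y)=t+2\psi(-t)+\psi(\|y\|-r_J+1)-\sum_{\text{wells}}D\chi+\sum_{j=1}^Ma_j\chi_jQ_j.$$

Choose vectors $\theta_{j,1},\dots,\theta_{j,l}$ with mean $\theta_j$. The component $f_i$ is obtained from $F$ by replacing $\theta_j$ with $\theta_{j,i}$ inside $Q_j$, and nowhere else. The components then average to $F$.

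Put $\sigma^2=\Lambda^2/(16d)$. We use three distributions, each independent across gates.

- **Dense.** The $\theta_{j,i}$ are independent $\mathcal N(0,l\sigma^2I)$.
- **Sparse.** Draw $\theta_j\sim\mathcal N(0,\sigma^2I)$ and an independent uniform index $i_j$. Set $\theta_{j,i}=l\theta_j$ if $i=i_j$, and $\theta_{j,i}=0$ otherwise.
- **Common.** Draw $\theta_j\sim\mathcal N(0,\sigma^2I)$ and set every $\theta_{j,i}=\theta_j$.

Call an instance *good* if all $\|\theta_j\|\le\Lambda/2$ and, in the dense case, all $\|\theta_{j,i}\|\le\sqrt l\,\Lambda/2$. By Gaussian concentration, this fails with probability at most $M(l+1)e^{-d/2}$.

Let $U_j\subset\mathbb R^N$ be the closed set swept out by the supports of the well created in gate $j$ and of all wells created later. Put $U_0=\mathbb R^N$. These sets decrease with $j$, and the term (12) is supported in $U_{j-1}$.

### B.2. Smoothness and Absence of Stationary Points

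**Lemma 3.** *Every good instance has the following properties.*

*(i) $\nabla F$ is $C$-Lipschitz, and (1) holds with $L_q=C+C\max_j(\frac1l\sum_i\|\theta_{j,i}\|^q)^{1/q}$.*

*(ii) $F(0)-\inf F\le CM$.*

*(iii) $\|\nabla F\|\ge c_0$ outside $U_M$, for a universal $c_0>0$.*

**Proof.** We first record the geometry. Since $r_k/2+2r_{k-1}\le r_k-1$, each sub-visit takes place inside $B(c,r_k-1)$, within the floor of its parent's parked copy. By convexity, so does every move except the first. During the first move, the active support stays in $B(c,2r_k)$ and the active center stays in $B(c,r_k/2)$. Thus at most two walls meet any point. At most two depths change at any time.

Next we record the sizes. During the moves and step 4 of a level-$k$ visit, the active radius lies in $[r_{k-2},r_k]$ and the active depth lies in $[r_k^2,Cr_k^2]$. Indeed, the visit begins with depth at most $r_{k+1}^2+2h_{k+1}=O(r_k^2)$. The same bound holds for its parked copy. In a gate, $|Q_j|\le3\Lambda^2$ on the support of $\chi_j$, and the old well has depth at least $\Lambda^4$ until phase (d).

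(i) The function $F$ is continuously differentiable across phases. This is because $S'(0)=S'(1)=0$, and because the two depth derivatives in phase (b) pass from $(2,0)$ to $(0,2)$.

At level $k$, centers and radii have speed $O(1)$ and acceleration $O(1/r_k)$. The first two derivatives of a profile are therefore $O(1/r_k)$ and $O(1/r_k^2)$ in operator norm. The depth and its first two derivatives are $O(r_k^2)$, $O(r_k)$ and $O(1)$. Each well thus has a bounded piecewise Hessian, as do the remaining terms. Only $O(1)$ terms have a nonzero Hessian at any point, so $\nabla F$ is $C$-Lipschitz.

Likewise, $\nabla f_i$ is $C(1+\|\theta_{j,i}\|)$-Lipschitz during gate $j$, and $C$-Lipschitz between gates. Cutting a segment at the gate boundaries and applying Minkowski's inequality gives (1).

(ii) We have $F(0)=-r_J^2$ and
$$F\ge t+2\psi(-t)-D_{\rm tot}(t)-3\Lambda^2\ge-r_J^2-t_*-1-3\Lambda^2.$$

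(iii) For $t<0$, we have $\partial_tF=-1$ on the active floor, and the radial derivative in $y$ is at least 1 elsewhere. For $t>t_*$, we have $\partial_tF=1$ outside $U_M$.

Let $0\le t\le t_*$ and $\gamma=\|\nabla_yF\|$. We claim that the nonzero terms of $\nabla_yF$ have pairwise nonnegative inner products, so that each has norm at most $\gamma$. Terms overlap in only two situations.

- In the first move of a visit, the parked wall contributes a nonnegative multiple of $y-c$, and so does the radial $\psi$ term at level $J$. These vanish unless $\|y-c\|\ge r_k-1$. The active wall points away from a center within $r_k/2$ of $c$.
- In a gate, the term $-(D-a_jQ_j)\nabla\chi_j$ is a nonnegative multiple of $y-c$, and vanishes unless $\|y-c\|\ge\Lambda\ge\|\theta_j\|$. The term $a_j\chi_j(y-c-\theta_j)$ and the new wall are nonnegative multiples of $y-c-\theta_j$.

This proves the claim.

Suppose the time is not in a phase (b). Let $\chi,D,\rho$ belong to the active well. The claim gives $D\|\nabla_y\chi\|\le2\gamma$, where the factor 2 accounts for $D-a_jQ_j\ge D/2$ in phase (a). Speeds are bounded, so $D|\partial_t\chi|\le C\gamma$. Since $|D'|\le CD/\rho$, inequality (11) gives
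$$|D'|\min\{\chi,1-\chi\}\le C\gamma.$$
Finally, $|a_j'\chi_jQ_j|\le1/2$.

If $\chi\le1/2$, then $\partial_tF\ge1/2-C\gamma$, because parked depths never increase. If $\chi>1/2$, the point lies on the floor of any parked well whose depth is changing. The total depth grows at rate 2, so $\partial_tF\le-1/2+C\gamma$.

In phase (b), $\partial_tF=-1$ when $\|y-c-\theta_j\|\le1$. Otherwise the claim gives $\chi_j\le\gamma$. The profile of the new well is at most $\chi_j$, so $\partial_tF\ge1-2\gamma$.

In every case $|\partial_tF|\ge1/2-C\gamma$, which proves (iii). ∎

### B.3. Later Wells Are Hidden

Call a random vector in $\mathbb R^d$ *$r$-spread* if it lies in any given ball of any radius $\rho$ with probability at most $(23\rho/r)^{d/3}$. A uniform point of a ball of radius $r/2$ is $r$-spread. Adding an independent vector preserves the property.

**Lemma 4.** *A Gaussian vector with covariance $\Sigma\preceq\sigma^2I$ and $\operatorname{tr}\Sigma\ge d\sigma^2/2$ is $\Lambda$-spread.*

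**Proof.** There are $k\ge d/3$ eigenvalues of size at least $\sigma^2/4$. Project onto their eigenspaces. The projected density is at most $(\pi\sigma^2/2)^{-k/2}$, and a $k$-dimensional ball of radius $\rho$ has volume at most $(2\pi e/k)^{k/2}\rho^k$. The product is at most $(23\rho/\Lambda)^k$. This proves the claim when $23\rho\le\Lambda$, and otherwise the claim is trivial. ∎

**Lemma 5.** *Fix all choices made before gate $j$. Suppose that $\theta_j$ is $\Lambda$-spread, and that the later choices are independent of it and have their original laws. Then there is a random set that contains $U_j$ on good instances and contains any fixed point with probability at most $2^{-d}$.*

**Proof.** We cover each nonempty time slice of $U_j$ by one ball. There are three kinds of times.

- During gate $j$, use the support of the new well. Its radius parameter is 1 and its center is $\Lambda$-spread.
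- During a later visit of level $k$ whose parent contains gate $j$, use $B(c',2r_k)$, where $c'$ is the center of that visit. This center is $r_{k+1}$-spread.
- At every other later time, only the active well contributes, and we use its support. It rests at, or moves between, positions drawn in gate $j$ or later.

In each case the ball has center $(1-s)X+sX'$ and radius $2((1-s)\rho+s\rho')$ for some $s\in[0,1]$. Here $X$ and $X'$ are independent, $X$ is $\Lambda\rho$-spread, and $X'$ is $\Lambda\rho'$-spread.

By symmetry, assume $s\rho'\ge(1-s)\rho$. Given $X$, covering a fixed point forces $X'$ into a ball of radius $4\rho'$. This has probability at most $(92/\Lambda)^{d/3}\le2^{-d}$. ∎

### B.4. The Cost of Passing the Gates

Group the queries into adaptive *rounds*, and define $n$, as follows.

| Distribution | One round | $n$ |
|---|---|---|
| Dense | one query | $\lceil dl/2\rceil$ |
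| Sparse | at most $2N$ queries to a single component | $\lceil l/40\rceil$ |
| Common | at most $P$ queries | $1$ |

**Lemma 6.** *Let $M\le H$ and $N\ge C\log(lPH)$. Conditionally on a good instance, an algorithm with at most $nM/2$ rounds queries a point of $U_M$ with probability less than $1/2$.*

**Proof.** Fix the coins of the algorithm. It makes at most $Q_0=\max\{2N,P\}\,nM$ queries. The condition on $N$ ensures that $Q_02^{-d}\le1/40$, and that the instance is good with probability at least $19/20$.

Let $R_j$ be the first round with a query in $U_j$, so that $R_0=1$. Let $E_j$ be the event that the instance is good, $R_j$ is finite, and $R_j-R_{j-1}<n$. We show that $\Pr(E_j)\le1/20$.

Fix the choices made before gate $j$. Form a *truncated* instance by deleting the wells that define $U_j$ and the terms (12) of all later gates. It agrees with the true instance outside $U_j$, and its only remaining randomness is $(\theta_{j,i})_i$. The runs on the two instances issue the same queries through round $R_j$.

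Call a round *informative* if it queries the support of the term (12) of gate $j$. This support lies in $U_{j-1}$. On $E_j$, the truncated run therefore queries $U_j$ after at most $n-1$ earlier informative rounds. We bound the probability of this for each distribution.

*Dense.* An informative query reveals at most one linear measurement of one $\theta_{j,i}$. By successive Gaussian conditioning, the vectors $\theta_{j,i}$ remain independent and Gaussian given the transcript. Their covariances are $l\sigma^2\Pi_i$, where $\Pi_i$ projects onto the orthogonal complement of the directions measured for component $i$.

Hence $\theta_j$ has conditional covariance $(\sigma^2/l)\sum_i\Pi_i$. After at most $n-1<dl/2$ measurements, Lemma 4 applies. The later choices are independent of the truncated run. Lemma 5 and a union bound over the queries give probability at most $Q_02^{-d}$.

*Sparse.* Run the algorithm on the truncated instance with every $\theta_{j,i}$ set to zero. This run is independent of $i_j$, of $\theta_j$ and of the later choices. Its first $n-1$ informative rounds use component $i_j$ with probability at most $(n-1)/l\le1/40$. If they do not, it agrees with the truncated run until the $n$-th informative round is answered. By Lemmas 4 and 5, the total probability is at most $1/40+Q_02^{-d}$.

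*Common.* Until an informative round is answered, the transcript is independent of $\theta_j$. Lemmas 4 and 5 give probability at most $Q_02^{-d}$.

Thus $\Pr(E_j)\le1/20$ in all cases. If the instance is good and $R_M\le nM/2$, then more than half of the events $E_j$ occur. By Markov's inequality this has probability at most $1/10$. Dividing by $19/20$ proves the lemma. ∎

### B.5. Completion of the Proof

Let the $\tau+1$ threads move in lockstep: all read, then all evaluate, then all write. This schedule has delay at most $\tau$. The algorithm then makes at most $wT$ queries, in $\lceil T/(\tau+1)\rceil$ rounds of size at most $P$. The same queries can also be issued one at a time. We treat the output as one further round.

*The term $Nl$.* Draw one dense family $\theta_1,\dots,\theta_l$ with mean $\theta$, and set
$$f_i(x)=\tfrac L2\|x\|^2-\varepsilon\langle\theta_i,y\rangle.$$
All smoothness constants equal $L$. With probability at least $1-e^{-d/2}$ we have $\|\theta\|\le\Lambda/2$, and then the gap is at most $\Delta$, because $H\ge C$. An $\varepsilon$-stationary point locates $\theta$ within distance 1. After fewer than $dl/2$ queries, the conditioning argument above and Lemma 4 bound the probability of this by $2^{-d}$. Hence $wT=\Omega(Nl)$.

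*The other terms.* By Lemma 3, a good instance has constants $(L,L_1,L_2)$ of order at most
$$(1,\sqrt l,\sqrt l),\qquad(1,1,\sqrt l),\qquad(1,1,1)$$
in the dense, sparse and common cases. Accordingly, let $\lambda$ be a sufficiently small universal multiple of
$$\min\{L,L_1/\sqrt l\},\qquad\min\{L,L_2/\sqrt l\},\qquad L.$$

Put $\eta=2\varepsilon/c_0$, and replace $f_i(x)$ by $(\eta^2/\lambda)f_i(\lambda x/\eta)$. The new instance has the required smoothness constants. Its $\varepsilon$-stationary points all lie in the rescaled $U_M$, and its gap is $O(\varepsilon^2M/\lambda)$.

If $\lambda\Delta/\varepsilon^2$ exceeds a universal constant, we can choose $J\ge2$ so that the gap is at most $\Delta$, $M\le H$, and $M=\Theta(\lambda\Delta/\varepsilon^2)$. Lemma 6 then forces $\Omega(nM)$ rounds. In the three cases this gives
$$wT=\Omega(NB_1H),\qquad wT=\Omega(B_2H),\qquad wT=\Omega(PH).$$
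A complete estimate $G(x;f_i)$ costs $2N$ evaluations and is a single round of the sparse case. An algorithm restricted to such estimates therefore needs $\Omega(NB_2H)$ evaluations.

If instead $\lambda\Delta/\varepsilon^2=O(1)$ in the dense or sparse case, then the corresponding quantity $NB_rH$ is $O(Nl)$ and is already covered. In the common case this possibility is excluded by $H\ge C$. Taking the largest of the bounds proves Theorem 3. ∎
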